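# Which variational integrals satisfy Condition C?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong proved that weak cluster points of Backtracking Gradient Descent on a Banach space are critical points, for sufficiently regular cost functions $f$ with the following property.

**Condition C.** If $u_k\rightharpoonup u$ and $\|\nabla f(u_k)\|\to0$, then $\nabla f(u)=0$.

His motivation came from PDE, and he gave three sufficient conditions for this property. We determine exactly when it holds for the scalar integrals $f_g(u)=\int_\Omega F(x,u,Du)\,dx-\langle g,u\rangle$ on $W^{1,p}_0(\Omega)$. We assume standard growth bounds, but neither coercivity nor ellipticity. The main case reads as follows.

**Theorem.** Suppose that $F(x,s,\cdot)$ is never affine. Then $f_g$ satisfies Condition C for every $g$ if and only if, for almost every $x$, one of the following holds: $F(x,s,\cdot)$ is convex for all $s$; it is concave for all $s$; or, up to terms affine in $\xi$, it equals $\lambda(s)Q(\xi)$ for a single quadratic form $Q$.

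We also treat the case where $F(x,s,\cdot)$ can be affine, and we show that for coercive systems Condition C forces quasiconvexity. The algorithm itself detects the obstruction. In dimension at least two, every integrand with bounded Hessian which is neither uniformly convex nor uniformly concave has arbitrarily small $x$-dependent perturbations for which Local Backtracking GD can converge weakly to a non-critical point.

---

In infinite dimensions, a bounded sequence produced by Gradient Descent (GD) need only have weakly convergent subsequences. Backtracking makes the gradients small along such a subsequence, but it says nothing about the gradient at the limit. Truong [Tr] isolated the missing hypothesis, and used it to study the following algorithm, which we recall on a Hilbert space.

**Local Backtracking GD:** Let $r,L$ be positive continuous functions such that $\nabla f$ is $L(u)$-Lipschitz on the ball $B(u,r(u))$. Given $\alpha,\beta\in(0,1)$ and $\delta_0>0$, put $u_{k+1}=u_k-\delta(u_k)\nabla f(u_k)$. Here $\delta(u)$ is the first of the numbers $\delta=\delta_0,\beta\delta_0,\beta^2\delta_0,\dots$ for which $\delta<\alpha/L(u)$ and $\delta\|\nabla f(u)\|<r(u)$.

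**Condition C.** A $C^1$ function $f$ on a Banach space has this property if $u_k\rightharpoonup u$ and $\|\nabla f(u_k)\|\to 0$ together imply $\nabla f(u)=0$.

It is shown in [Tr] that convex functions, quadratic functions and functions of Browder's class $(S)_+$ satisfy Condition C. The model application there is the Dirichlet integral with a load $g$, that is, Poisson's equation. This suggests a question: *which Lagrangians can take the place of the Dirichlet integrand?* The usual answer, convexity in the gradient, cannot be right, because Condition C survives a change of sign and holds for the wave equation.

Let $\Omega\subset\mathbb R^d$ be non-empty, bounded and open, let $1<p<\infty$, and let $X=W_0^{1,p}(\Omega)$ with norm $\|Du\|_{L^p}$. We write $D$ for derivatives in finite dimensions and $\nabla$ for derivatives of functionals. Fix $q\in[p,\infty)$ such that $X$ embeds continuously in $L^q$; the critical exponent is allowed.

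A *Lagrangian* is a function $F(x,s,\xi)$ on $\Omega\times\mathbb R\times\mathbb R^d$, measurable in $x$ and $C^1$ in $(s,\xi)$, with $F(\cdot,0,0)\in L^1$, whose derivatives $a=\partial_\xi F$ and $b=\partial_sF$ satisfy
$$|a|^{p'}+|b|^{q'}\le h(x)+C(|s|^q+|\xi|^p),\qquad h\in L^1(\Omega).\tag{1}$$
For each load $g\in X^*$, the functional
$$f_g(u)=\int_\Omega F(x,u,Du)\,dx-\langle g,u\rangle$$
is $C^1$, with $\nabla f_g(u)=-\operatorname{div}a(x,u,Du)+b(x,u,Du)-g$. All the $f_g$ satisfy Condition C exactly when
$$u_k\rightharpoonup u\text{ in }X\ \text{ and }\ \nabla f_0(u_k)\to g\text{ in }X^*\quad\Longrightarrow\quad\nabla f_0(u)=g.\tag{C}$$

Sufficient conditions for (C) belong to the theory of monotone operators. Hungerbühler [Hu] passed to such limits under weak monotonicity assumptions, which include convexity without strictness, and our sufficiency proof follows his use of Young measures. The closest necessity results we know concern pseudomonotonicity. Boccardo and Dacorogna [BD] showed that it forces monotonicity in the gradient, and Landes [La] related it to quasimonotonicity for systems. Pseudomonotonicity is strictly stronger than (C), and we know of no earlier characterisation of (C) itself.

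Two further ideas are borrowed. Testing weak stability on laminates comes from Tartar's compensated compactness [Ta]. The geometric fact in Step 1 below is a version for graphs of the classification of surfaces of order two by Marchaud [Ma] and Bisztriczky [Bi]. We include a short proof of the form we need.

The answer is expressed by the following notion.

**Admissibility.** Fix $x\in\Omega$. We call $F$ *admissible* on an open interval $I$ if one of the following holds:

(i) $F(x,s,\cdot)$ is convex for all $s\in I$.

(ii) $F(x,s,\cdot)$ is concave for all $s\in I$.

(iii) $F(x,s,\xi)=\lambda(s)Q(\xi)+\ell(s)\cdot\xi+c(s)$ for $s\in I$, where $Q$ is an indefinite quadratic form and $\lambda>0$.

The alternative, and the data $Q,\lambda,\ell,c$, may depend on $x$. We write $Z_x$ for the closed set of those $s$ for which $F(x,s,\cdot)$ is affine. Below, "quadratic" means a polynomial of degree at most two, and a cluster point is the limit of a subsequence.

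**Theorem.** *Let $F$ be a Lagrangian.*

*1) Assume that $Z_x=\emptyset$ for a.e. $x$. Then (C) holds if and only if $F$ is admissible on $\mathbb R$ for a.e. $x$.*

*2) In general, (C) holds if and only if both of the following are true.*

- *(2a) For a.e. $x$, $F$ is admissible on each component of $\mathbb R\setminus Z_x$.*
- *(2b) For each $u\in X$, the function $b(x,u(x),\cdot)$ is affine for a.e. $x$ with $u(x)\in Z_x$.*

*3) If $F=W(\xi)$, then (C) holds if and only if $W$ is convex, concave or quadratic. This is also equivalent to the following property, which involves no loads or boundary conditions: a uniform limit of weak solutions of $\operatorname{div}DW(Du)=0$ in $\Omega$, with a common Lipschitz constant, is always a weak solution.*

*4) Let $W\in C^1(\mathbb R^{m\times d})$ satisfy $|DW(\xi)|\le C(1+|\xi|^{p-1})$ and $W(\xi)\ge c|\xi|^p-C$, with $c>0$. If (C) holds for $\int_\Omega W(Du)$ on $W_0^{1,p}(\Omega;\mathbb R^m)$, then $W$ is quasiconvex in the sense of Morrey.*

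*5) Let $p=2$ and $d\ge2$. Let $W\in C^2(\mathbb R^d)$ with $\sup\|D^2W\|<L<\infty$. Call $F(x,\xi)$ an $\varepsilon$-perturbation of $W$ if it is measurable in $x$ and $\|F(x,\cdot)-W\|_{C^2(\mathbb R^d)}\le\varepsilon$ for all $x$. Run Local Backtracking GD on $f_g$ with $L(u)=L$, $r(u)=1+\|u\|$ and any fixed $\alpha,\beta,\delta_0$.*

- *If $W$ or $-W$ is uniformly convex and $\varepsilon$ is small, then all weak cluster points are critical, for every $\varepsilon$-perturbation, load and initial point.*
- *Otherwise, for every small $\varepsilon>0$ there are an $\varepsilon$-perturbation, a continuous load and a Lipschitz initial point for which the iterates converge weakly to a non-critical point.*

*Proof.* We use two standard results.

**(Y)** Young measures [Mü, §3]. Let $\xi_k$ be bounded in $L^p(\Omega;\mathbb R^d)$. After passing to a subsequence, there are probability measures $\mu_x$ with finite $p$-th moments such that
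$$\Psi(x,y_k,\xi_k)\rightharpoonup\int\Psi(x,y,\xi)\,d\mu_x(\xi)\quad\text{in }L^1$$
whenever $\Psi$ is a Carathéodory function, $y_k\to y$ in measure, and the left side is equi-integrable.

**(D)** The decomposition lemma [FMP, Lemma 1.2]. Let $w_k$ be bounded in $X$. After passing to a subsequence, there are $z_k\in W^{1,p}(\Omega)$ such that $|Dz_k|^p$ is equi-integrable and $|\{z_k\ne w_k\}|\to0$.

We also use two elementary facts. First, a weakly null sequence in $L^{p'}$ tends to $0$ in the norm of $X^*$, by Rellich's theorem. Second, if $\eta\ne0$ and $\sigma\cdot\eta=0$, then the skew matrix $R=(\sigma\eta^T-\eta\sigma^T)/|\eta|^2$ satisfies
$$R\eta=\sigma,\qquad \operatorname{div}(R\,D\phi)=0\ \text{ for all Lipschitz }\phi.\tag{2}$$

**1) and 2)** Part 1 is a special case of part 2. Steps 1 to 3 prove necessity, and Step 4 proves sufficiency.

*Step 1. If a continuous $W:\mathbb R^d\to\mathbb R$ is convex or concave on each line, then it is convex, concave or quadratic.*

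Call a line *null* if $W$ is affine on it. Call any other line *positive* or *negative* according as $W$ is convex or concave on it. A line is positive exactly when some second difference of $W$ along it is positive. Hence positivity is an open condition on lines, and so is negativity.

We first show that if three null lines form a triangle, then $W$ is affine on their plane. Subtract the affine function which agrees with $W$ at the vertices, so that $W=0$ on the three lines. Let $P$ be any other point of the plane. An open set of lines through $P$ meets the first two lines on opposite sides of $P$. Choose one which misses the vertices and also meets the third line. On it $W$ has three zeros, and a convex or concave function with three zeros vanishes between the outer two. Thus $W(P)=0$.

If one of the two signs does not occur, then $W$ is convex or concave. So assume that both occur.

Let $d=2$. There is no triangle of null lines. Hence, if three null lines have different directions, they share a point $O$. In that case every null line passes through $O$, since otherwise it would form a triangle with two of these three. But the lines missing $O$ form a connected family, and this family is dense, so it contains lines of both signs. It therefore contains a null line, a contradiction.

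So the null lines have at most two directions. After a linear change of variables, each is horizontal or vertical. The lines of positive slope form a connected family, so they have a common sign. The same holds for the lines of negative slope, and by density the two signs are opposite. Every horizontal or vertical line is a limit of lines from each family, and hence is null. Thus $W$ is affine in each variable separately, and so it is quadratic.

Let $d\ge3$, and let $U_+$ and $U_-$ be the unions of the positive and of the negative lines. These sets are open. Suppose that they are disjoint, so that every line meeting both is null. A plane containing a positive line and a point of $U_-$ then contains an open family of null lines, and hence a triangle of them. So $W$ is affine on this plane, which is absurd.

Therefore $U_+\cap U_-$ contains an open cube $K$. A line meeting $K$ is either null or coplanar with a line of the opposite sign. By the case $d=2$, $W$ is quadratic on every line meeting $K$. Interpolating in one variable at a time, we see that $W$ agrees on $K$ with a polynomial. This polynomial is quadratic, because all its third directional derivatives vanish on $K$. It agrees with $W$ on every line meeting $K$, and hence everywhere.

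*Step 2. Assume (C). Let $u\in X$, let $E\subset\Omega$ be measurable, and let $\xi_\pm:E\to\mathbb R^d$ and $\theta:E\to(0,1)$ be measurable. Write $a_\pm=a(x,u,\xi_\pm)$ and $b_\pm=b(x,u,\xi_\pm)$. Suppose that on $E$*
$$Du=\theta\xi_++(1-\theta)\xi_-,\qquad (a_+-a_-)\cdot(\xi_+-\xi_-)=0.$$
*Then, a.e. on $E$,*
$$a(x,u,Du)=\theta a_++(1-\theta)a_-,\qquad b(x,u,Du)=\theta b_++(1-\theta)b_-.\tag{3}$$

By exhaustion we may assume that $E\Subset\Omega$ and that $u,h,\xi_\pm$ are bounded on $E$. Outside $E$ put $\xi_\pm=Du$ and $\theta=1/2$. Denote the right sides of (3) by $\bar a$ and $\bar b$, and set
$$\eta=\xi_+-\xi_-,\qquad\sigma=a_+-a_-,\qquad\tau=b_+-b_-.$$
The bounded map $(\eta,\sigma,\tau,\theta)$ is an a.e. limit of step functions $(\eta_j,\sigma_j,\tau_j,\theta_j)$ with values in its range. We take each of them constant on finitely many disjoint cubes in $\Omega$ and equal to $(0,0,0,1/2)$ elsewhere. In particular $\eta_j\cdot\sigma_j=0$, and $\sigma_j,\tau_j$ vanish wherever $\eta_j$ does.

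Fix $j$ and one of these cubes $K$ on which $\eta_j\neq0$. Let $S$ be the continuous $1$-periodic function with $S(0)=0$, slope $1-\theta_j$ on $(0,\theta_j)$ and slope $-\theta_j$ on $(\theta_j,1)$. On $K$ put
$$\rho=S'(k\,\eta_j\cdot x),\qquad \phi=k^{-1}S(k\,\eta_j\cdot x)\min\{1,k\operatorname{dist}(x,\partial K)\},$$
and extend both by zero. Then $|D\phi|\le|\eta_j|+1$. As $k\to\infty$, we have $\phi\to0$ uniformly, $\rho\rightharpoonup0$, and $D\phi-\rho\eta_j\to0$ boundedly in measure. Thus $\rho\tau_j\to0$ in $X^*$. By (2), we also have $\operatorname{div}(\rho\sigma_j)=\operatorname{div}R(\rho\eta_j-D\phi)\to0$ in $X^*$.

Choose $k$ large on each cube and assemble the pieces into functions $\phi_j,\rho_j$. Where $\eta_j=0$, put $\phi_j=0$ and $\rho_j=-\theta_j$. Then $\chi_j=\theta_j+\rho_j$ takes only the values $0$ and $1$, the $\phi_j$ are uniformly Lipschitz, and
$$\|\phi_j\|_\infty+\|D\phi_j-\rho_j\eta_j\|_{L^p}+\|\operatorname{div}(\rho_j\sigma_j)\|_{X^*}+\|\rho_j\tau_j\|_{X^*}\to0.$$
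The functions $u_j=u+\phi_j$ converge weakly to $u$, and $Du_j-(\xi_-+\chi_j\eta)\to0$ in measure. At each point $\xi_-+\chi_j\eta$ is one of $\xi_\pm$. So (1) and dominated convergence give, in $L^{p'}$,
$$a(x,u_j,Du_j)=a_-+\chi_j\sigma+o(1)=\bar a+\rho_j\sigma_j+o(1).$$
Likewise $b(x,u_j,Du_j)=\bar b+\rho_j\tau_j+o(1)$ in $L^{q'}$. Hence $\nabla f_0(u_j)\to-\operatorname{div}\bar a+\bar b$ in $X^*$, and (C) yields
$$\int_E\big(\bar a-a(x,u,Du)\big)\cdot Dv+\big(\bar b-b(x,u,Du)\big)v\,dx=0\qquad\text{for all }v\in X.$$
The same argument applies to every measurable subset of $E$. Taking $v=1$ near $\overline E$ gives the second identity in (3). Taking $v=x_i$ near $\overline E$ then gives the first.

*Step 3. (C) implies (2a) and (2b).*

Choose a countable set $\mathcal U\subset C_c^\infty(\Omega)$ such that, at every $x\in\Omega$, the pairs $(u(x),Du(x))$ with $u\in\mathcal U$ are dense in $\mathbb R\times\mathbb R^d$. Rational affine functions multiplied by a suitable sequence of cut-offs will do.

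Fix $u\in\mathcal U$, $\nu\in\mathbb Q^d$ and a rational $T>0$. Put
$$\varphi_x(t)=a(x,u,Du+t\nu)\cdot\nu,\qquad y(x)=\max\{\varphi_x(-1),\varphi_x(T)\}.$$
On $E=\{x:\varphi_x(0)>y(x)\}$, let $t_-<0<t_+$ be the solutions of $\varphi_x(t)=y(x)$ nearest to $0$. They are measurable in $x$. Step 2, with $\xi_\pm=Du+t_\pm\nu$, gives $\varphi_x(0)=y(x)$ a.e. on $E$. Hence $|E|=0$. The same reasoning applies to the minimum.

By density and continuity, the following holds for a.e. $x$: for all $s,\xi,\nu$ and $T>0$, the number $a(x,s,\xi)\cdot\nu$ lies between $a(x,s,\xi-\nu)\cdot\nu$ and $a(x,s,\xi+T\nu)\cdot\nu$. Thus $F(x,s,\cdot)$ has a monotone derivative along each line. By Step 1, after discarding a null set of $x$,
$$F(x,s,\cdot)\text{ is convex, concave or quadratic for every }s.\tag{4}$$

Next we determine the dependence on $s$. Put
$$Q_{x,s}(\xi)=\tfrac12\big(F(x,s,\xi)+F(x,s,-\xi)\big)-F(x,s,0),$$
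and let $H_x$ be the open set of $s$ for which $Q_{x,s}$ takes both signs. By (4), $F(x,s,\cdot)$ is convex or concave when $s\notin H_x$. When $s\in H_x$, the functions $F(x,s,\cdot)$ and $b(x,s,\cdot)$ are quadratic, with second order parts $Q=Q_{x,s}$ and $\dot Q=\partial_sQ_{x,s}$.

Fix $u\in\mathcal U$ and $v,w\in\mathbb Q^d$, and let $E=\{x:Q_{x,u(x)}(v)>0>Q_{x,u(x)}(w)\}$. For $x\in E$ the form $Q=Q_{x,u(x)}$ has a unique zero $\zeta$ on the segment $[v,w]$, and $\zeta$ depends continuously on $(Q,v,w)$. Apply Step 2 with $\xi_\pm=Du\pm\zeta$ and $\theta=1/2$. The second identity in (3) says that $\dot Q(\zeta)=0$. By density and continuity, for a.e. $x$ this holds for all $s\in H_x$ and all $v,w$ with $Q(v)>0>Q(w)$.

Using both $w$ and $-w$, we see that $\dot Q$ vanishes on both isotropic lines of $Q$ in the plane spanned by $v$ and $w$. So $\dot Q$ is a multiple of $Q$ on that plane, and $\dot Q(v)/Q(v)=\dot Q(w)/Q(w)$. Since $v$ and $w$ are arbitrary, $\dot Q=\mu(s)Q$ on $\mathbb R^d$, with $\mu$ continuous on $H_x$. Integrating, we obtain (iii) on each component of $H_x$.

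At a finite endpoint $s_1$ of such a component, continuity shows that $F(x,s_1,\cdot)$ is a multiple of the same indefinite form plus an affine function. Since $s_1\notin H_x$, the multiple is zero, and so $s_1\in Z_x$. Thus each component of $H_x$ is a component of $\mathbb R\setminus Z_x$. Any other component of $\mathbb R\setminus Z_x$ is the disjoint union of the relatively closed sets where $F(x,s,\cdot)$ is convex and where it is concave. By connectedness, (i) or (ii) holds on it. This proves (2a).

For (2b), let $u\in X$ and $E=\{x:u(x)\in Z_x\}$. Step 2 applies on $E$ with $\xi_\pm=Du\pm\nu$, for each $\nu\in\mathbb Q^d$. So for a.e. $x\in E$ the function
$$\nu\mapsto b(x,u,Du+\nu)-b(x,u,Du)$$
is odd. Now $b(x,u,\cdot)$ is the pointwise limit of $n\big(F(x,u+\frac1n,\cdot)-F(x,u,\cdot)\big)$, and $F(x,u,\cdot)$ is affine. By (4), $b(x,u,\cdot)$ is therefore convex, concave or quadratic. An odd function of any of these kinds is linear, which proves (2b).

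*Step 4. (2a) and (2b) imply (C).*

Let $u_k\rightharpoonup u$ and $\nabla f_0(u_k)\to g$. Pass to a subsequence for which (Y) applies to $Du_k$ and (D) applies to $u_k-u$. The barycentre of $\mu_x$ is $Du(x)$. By (1), the functions $a_k=a(x,u_k,Du_k)$ and $b_k=b(x,u_k,Du_k)$ converge weakly, in $L^{p'}$ and $L^{q'}$ respectively, to
$$\bar a=\int a(x,u,\xi)\,d\mu_x,\qquad\bar b=\int b(x,u,\xi)\,d\mu_x.$$
Hence $g=-\operatorname{div}\bar a+\bar b$. It suffices to prove that $\bar a=a(x,u,Du)$ and $\bar b=b(x,u,Du)$ a.e.

Put $v_k=\max\{-1,\min\{1,z_k\}\}$. Then $v_k\to0$ in $L^q$, the functions $|Dv_k|^p$ are equi-integrable, and $Dv_k-(Du_k-Du)\to0$ in measure. For $\psi\in C_c^\infty(\Omega)$ we have $\psi v_k\rightharpoonup0$ in $X$, so $\langle\nabla f_0(u_k),\psi v_k\rangle\to0$. The terms without a derivative on $v_k$ tend to zero, and therefore $\int\psi\,a_k\cdot Dv_k\to0$. By Hölder's inequality $a_k\cdot Dv_k$ is equi-integrable, so (Y) gives
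$$\int a(x,u,\xi)\cdot(\xi-Du)\,d\mu_x(\xi)=0\quad\text{for a.e. }x.\tag{5}$$
Fix such an $x$, drop it from the notation, and write $s=u(x)$ and $\bar\xi=Du(x)$.

If $s\in Z_x$, then $a(s,\cdot)$ is constant, and by (2b) we may assume that $b(s,\cdot)$ is affine. Both identities follow. Otherwise $s$ lies in an open interval $I$ on which $F$ is admissible.

In case (i) we have $F(s,\bar\xi)\ge F(s,\xi)+a(s,\xi)\cdot(\bar\xi-\xi)$ for all $\xi$. Integrating, and using (5) and Jensen's inequality, we get
$$F(s,\bar\xi)\ge\int F(s,\xi)\,d\mu\ge F(s,\bar\xi).$$
So for $\mu$-a.e. $\xi$, the tangent plane at $\xi$ also supports the graph at $\bar\xi$. This gives $a(s,\xi)=a(s,\bar\xi)$, and hence $\bar a=a(s,\bar\xi)$. Moreover, the function $t\mapsto\int F(t,\xi)\,d\mu-F(t,\bar\xi)$ is non-negative on $I$ and vanishes at $s$. By (1) we may differentiate under the integral at $t=s$, and we obtain $\bar b=b(s,\bar\xi)$. Case (ii) follows by changing the sign.

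In case (iii), $a(s,\cdot)$ is affine, so $\bar a=a(s,\bar\xi)$. Identity (5) reads $2\lambda(s)\int Q(\xi-\bar\xi)\,d\mu=0$. Therefore
$$\bar b-b(s,\bar\xi)=\lambda'(s)\int Q(\xi-\bar\xi)\,d\mu=0.$$

**3)** The first equivalence follows from part 2. Suppose that $W$ is convex, concave or quadratic, and let $u_k\to u$ be solutions as in the statement. Testing the equation with $\psi(u_k-u)$ gives (5). The rest of Step 4 shows that $DW(Du_k)\rightharpoonup DW(Du)$ along a subsequence, so $u$ is a solution.

If $W$ is of none of these kinds, Step 1 provides a non-monotone function $\varphi(t)=DW(\xi+t\nu)\cdot\nu$. After moving $\xi$ along the line, there are $t_-<0<t_+$ with $\varphi(t_-)=\varphi(t_+)\ne\varphi(0)$. Let $y_k$ be a continuous function equal to $t_+t$ for $t\ge0$, and to a sawtooth of period $1/k$ with slopes $t_\pm$ for $t\le0$. Fix $x_0\in\Omega$ and put
$$u_k(x)=\xi\cdot x+y_k(\nu\cdot(x-x_0)).$$
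The flux $DW(Du_k)$ depends only on $\nu\cdot x$, and its component along $\nu$ is constant. So $u_k$ is a weak solution. For the uniform limit, this component jumps from $\varphi(0)$ to $\varphi(t_+)$ across a hyperplane through $x_0$. So the limit is not a solution.

**4)** Let $W^\sharp(\xi)$ be the infimum of $\int_{\mathbb T^d}W(\xi+D\phi)$ over all $\phi\in W^{1,p}(\mathbb T^d;\mathbb R^m)$ of mean zero, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Quasiconvexity means that $W^\sharp=W$. Clearly $\inf W^\sharp=\inf W$. Near-minimisers are bounded in $W^{1,p}$, locally uniformly in $\xi$, so $W^\sharp$ is locally Lipschitz. It thus suffices to show that $DW^\sharp(\xi)=DW(\xi)$ at each point $\xi$ where $W^\sharp$ is differentiable.

By Ekeland's variational principle, there is a minimising sequence $\phi_j$ along which the derivative of the cell functional tends to zero. By density we may take the $\phi_j$ smooth. Put $\sigma_j=DW(\xi+D\phi_j)$. By the Hahn–Banach theorem we can write $\sigma_j=\bar\sigma_j+Y_j+e_j$, where $\bar\sigma_j$ is constant, $Y_j$ is periodic and divergence-free with mean zero, and $e_j\to0$ in $L^{p'}(\mathbb T^d)$. Along a subsequence, $\bar\sigma_j\to\bar\sigma$.

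The functions $|D\phi_j|^{p-1}$ are equi-integrable and $DW$ is continuous. Hence $\sup_j\int|DW(\xi+\eta+D\phi_j)-\sigma_j|\to0$ as $\eta\to0$. Using $\phi_j$ as competitors at $\xi+\eta$, we find
$$W^\sharp(\xi+\eta)\le W^\sharp(\xi)+\bar\sigma\cdot\eta+o(|\eta|).$$
So $\bar\sigma=DW^\sharp(\xi)$. (This formula for the derivative of the envelope goes back to [BKK].)

Choose $u\in C_c^\infty(\Omega;\mathbb R^m)$ with $Du=\xi$ on a cube $K\Subset\Omega$, and put
$$u_{j,k}=u+k^{-1}\phi_j(kx)\min\{1,k\operatorname{dist}(x,\mathbb R^d\setminus K)\}.$$
Fix $j$ and let $k\to\infty$. Then $u_{j,k}\to u$ uniformly, $\limsup_k\|u_{j,k}\|$ is bounded independently of $j$, and $DW(Du_{j,k})-\sigma_j(kx)\to0$ in $L^{p'}(K)$.

We also have $\operatorname{div}(1_KY_j(kx))\to0$ in the dual norm. Indeed, for $\psi\in C_c^\infty(K)$ the function $\operatorname{div}(\psi Y_j(kx))=Y_j(kx)D\psi$ is weakly null in $L^{p'}$. By periodicity, $\psi$ can be chosen so that $\limsup_k\|(1_K-\psi)Y_j(kx)\|_{L^{p'}}$ is as small as we like.

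A diagonal sequence therefore satisfies $u_j\rightharpoonup u$ and
$$\nabla f_0(u_j)\to\nabla f_0(u)-\operatorname{div}\big(1_K(\bar\sigma-DW(\xi))\big).$$
By (C) the last term vanishes. Testing it with maps which are affine on $K$ gives $\bar\sigma=DW(\xi)$.

**5)** For small $\varepsilon$, the gradient $\nabla f_g$ is $L$-Lipschitz. Hence
$$f_g(u_{k+1})\le f_g(u_k)-\tfrac12\delta(u_k)\|\nabla f_g(u_k)\|^2.$$
Along a bounded subsequence, $f_g$ is bounded and the learning rates are bounded below, so the gradients tend to zero along it, as in [Tr]. If $\pm W$ is uniformly convex, so is $\pm F(x,\cdot)$, and part 1 gives the first assertion.

Now assume that neither $W$ nor $-W$ is uniformly convex. We build a path of nearly critical points which converges only weakly. We then add a flat perturbation which makes the algorithm follow the path, in the spirit of the finite dimensional spiral examples in [AMA].

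*A quadratic region.* Let $\varepsilon'>0$. By connectedness of $\mathbb R^d$, there is a point $\xi_0$ at which neither $D^2W\ge\varepsilon'$ nor $D^2W\le-\varepsilon'$ holds. As $d\ge2$, there is an indefinite symmetric matrix $A$ within $\varepsilon'$ of $D^2W(\xi_0)$. Using a cut-off on a small ball about $\xi_0$, glue $W$ to its second order Taylor polynomial with the Hessian replaced by $A$. This changes $W$ by $O(\varepsilon')$ in $C^2$. We obtain $W_1$ with $\|W_1-W\|_{C^2}\le\varepsilon/2$ and $D^2W_1=A$ near $\xi_0$.

Choose independent vectors $\nu_0,\nu_1$ with $A\nu_i\cdot\nu_i=0$, and a Euclidean norm $N$ for which they are orthonormal. After rescaling, $D^2W_1=A$ on $\{N(\xi-\xi_0)\le2\}$. By (2) there are skew matrices $R_i$ with $R_i\nu_i=A\nu_i$. Extend $\nu_j$ and $R_j$ to all $j\ge0$ with period two.

Choose $\bar u\in C_c^\infty(\Omega)$ with $D\bar u=\xi_0$ on a ball $B\Subset\Omega$. The load is the continuous function $g=-\operatorname{div}DW_1(D\bar u)$. Let $\delta$ be the largest $\beta^n\delta_0$ which is less than $\alpha/L$.

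*The path.* Let $\kappa>0$ be small, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put
$$\Sigma_j=\{\pm\nu_j\pm\kappa e^{-j^2}\mathbf e_i:\ 1\le i\le d\},\qquad n_j(y)=\max_{\sigma\in\Sigma_j}\sigma\cdot y,$$
with all choices of signs. Each $n_j$ is a norm. We use the standard pyramid construction (cf. [Ce]). By Vitali's theorem, almost all of $B$ is covered by disjoint $n_j$-balls which lie in $B$ and have radii at most $2^{-j}$. On the ball of centre $y$ and radius $l$ put $v_j(x)=l-n_j(x-y)$, and put $v_j=0$ outside these balls. The $v_j$ are uniformly Lipschitz, $|v_j|\le2^{-j}$, and $Dv_j\in\Sigma_j$ a.e. in $B$.

Take $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(t-j)^2=1$. For $t\ge0$ and a.e. $x\in B$, put
$$c_j(t)=(1+e^{-t})\psi(t-j),\qquad v(t)=\sum_{j\ge0}c_j(t)v_j,\qquad\gamma_x(t)=\sum_{j\ge0}c_j(t)Dv_j(x).$$
Call a function of $t$ *negligible* if, for all $n,M\ge0$, its $n$-th derivative is bounded by $C_{n,M}\,\kappa e^{-Mt}$, with constants independent of $x$ and $\kappa$.

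At each $t$, at most two of the $c_j$ are non-zero, and their indices are consecutive. Since $\nu_0,\nu_1$ are $N$-orthonormal, the function $z_x(t)=N(\gamma_x(t))$ equals $1+e^{-t}$ plus a negligible function. For small $\kappa$ we have $z_x'\le-e^{-t}/2$, $z_x(0)>1.9$ and $z_x(1)<1.5$. So $z_x$ has a smooth inverse $T_x$ on $(1,1.9)$, and
$$|T_x^{(n)}(z_x(t))|\le C_ne^{nt}\qquad(n\ge1).\tag{6}$$

*The perturbation.* Put $t^+=t+\kappa e^{-t^2}$ and
$$V_x(t)=\frac{\gamma_x(t)-\gamma_x(t^+)}{\delta}-\sum_jc_j(t)(A-R_j)Dv_j(x).$$
This is negligible, because $\gamma_x$ has bounded derivatives of every order and $(A-R_j)\nu_j=0$. Define
$$\Phi_x(t,\zeta)=V_x(t)\cdot(\zeta-\gamma_x(t))-\int_t^\infty V_x\cdot\gamma_x'.$$
Let $\omega$ be smooth, equal to $1$ on $[0,1.5]$ and to $0$ on $[1.8,\infty)$. Set
$$G_x(\zeta)=\begin{cases}\kappa\,\omega(2N(\zeta))\,\zeta_1,&N(\zeta)\le1,\\ \omega(N(\zeta))\,\Phi_x\big(T_x(N(\zeta)),\zeta\big),&1<N(\zeta)<1.9,\\0,&N(\zeta)\ge1.9.\end{cases}$$
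By (6) and the negligibility of $V_x$, the middle expression and all its derivatives tend to $0$ as $N(\zeta)\downarrow1$. For the same reasons $G_x$ is smooth, with $\|G_x\|_{C^2}\le C\kappa$. It is measurable in $x$. Since $\partial_t\Phi_x=V_x'\cdot(\zeta-\gamma_x)$ vanishes at $\zeta=\gamma_x(t)$, we have
$$DG_x(\gamma_x(t))=V_x(t)\quad(t\ge1),\qquad DG_x(0)=\kappa\,\mathbf e_1.\tag{7}$$
Put $G_x=0$ for the remaining $x\in\Omega$. For small $\kappa$, the Lagrangian $F(x,\xi)=W_1(\xi)+G_x(\xi-\xi_0)$ is an $\varepsilon$-perturbation of $W$.

*The iterates.* Let $t_0=1$ and $t_{k+1}=t_k^+$, so that $t_k\to\infty$. Put $u_k=\bar u+v(t_k)$. By (7), on $B$ the flux $a(x,Du_k)$ equals $DW_1(\xi_0)+A\gamma_x(t_k)+V_x(t_k)$. Therefore, a.e. in $\Omega$,
$$a(x,Du_k)=DW_1(D\bar u)+\sum_jc_j(t_k)R_jDv_j+\delta^{-1}D(u_k-u_{k+1}).$$
The first term is balanced by $g$, and the second is divergence-free by (2). After identifying $H_0^1$ with its dual, we get
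$$\nabla f_g(u_k)=\delta^{-1}(u_k-u_{k+1}).$$
For small $\kappa$ we have $\|u_k-u_{k+1}\|\le C\kappa<r(u_k)$, so the learning rate at $u_k$ is $\delta$. Thus $(u_k)$ is the sequence produced by Local Backtracking GD from $u_0$.

This sequence is uniformly Lipschitz and converges uniformly to $\bar u$, so $u_k\rightharpoonup\bar u$. By (7), $\langle\nabla f_g(\bar u),w\rangle=\kappa\int_B\partial_1w$, which is non-zero when $w=x_1$ on $B$. Hence $\bar u$ is not critical. ∎

**Remarks:**

1) Suppose that $F(x,s,\xi)\to+\infty$ as $|\xi|\to\infty$ for each $(x,s)$. Then only alternative (i) is possible, and (C) is equivalent to convexity in $\xi$. In this range, Condition C for all loads is exactly the convexity hypothesis of the direct method. In particular, (C) fails for the double well $(|\xi|^2-1)^2$ and for the Perona–Malik integrand $\log(1+|\xi|^2)$.

2) Without coercivity, the theorem gives examples outside the three classes in [Tr]. One is $k(x)|\xi|^p-|s|^q$, where $k$ is bounded, measurable and changes sign. Another, with $p=q=4$, is $(2+\sin s)(\xi_1^2-\xi_2^2)$. In contrast, (C) fails for $\xi_1^2-(2+\sin s)\xi_2^2$, because alternative (iii) does not allow the characteristic cone to depend on the solution.

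3) Condition (2b) cannot be omitted. With $p=q=3$, the Lagrangian $s|\xi|^2$ satisfies (2a) but violates (2b) at $u=0$. The quantifier over loads is also needed. If $DW(\xi)\cdot\xi\ge c|\xi|^p$ with $c>0$, then every bounded sequence with $\nabla f_0(u_k)\to0$ tends to $0$ in norm. So $f_0$ satisfies Condition C whether or not $W$ is convex.

4) For systems, part 4 is only a necessary condition, and we do not obtain a classification. The highly oscillatory critical points which Müller and Šverák [MŠ] constructed for a strongly quasiconvex integrand indicate that more than quasiconvexity is required.

5) Part 5 applies to every $W$ with bounded Hessian which violates (C), and also to every indefinite quadratic form, although these satisfy (C). The perturbation is only measurable in $x$, and we construct a single initial point. We do not decide whether the algorithm can fail for the unperturbed $W$. For the related one-dimensional gradient flow, Ball and Şengül [BŞ] proved that orbits are relatively compact in norm, and Park and Pego [PP] showed that they need not converge. The orbits in part 5 have no strong cluster point at all, since such a point would be critical and equal to $\bar u$.
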